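# A Short Derivation of the Transient Law of a Gaussian Markov Fluid Queue

Claude

*Autonomous unpublished manuscript*

## *Abstract*

This paper gives a short proof of Fendick's formula for the transient distribution of a fluid queue, conditional on its history. The net input is a constant drift plus a weighted sum of independent, continuous Gaussian Markov processes with stationary increments, whose paths are not straight lines. We observe that the average net input over a trailing window is a Brownian motion when indexed by a shifted reciprocal of the window length. The formula then follows from the elementary ruin probability for Brownian motion with drift. We also give a short proof of Fendick's characterization of these input processes, without its smoothness assumption.

# 1 Introduction

A queue fed by Brownian motion with drift has an explicit transient distribution. Fendick [1] showed that this remains true for inputs with covariance $s(\theta-\tau t)$, $s\le t$, whose increments may be positively or negatively correlated. His Theorem 1 identifies these inputs, under a smoothness assumption, as the Gaussian Markov processes with stationary increments (GMSI processes). His Theorem 3, the main queueing result, gives the distribution of the future queue length when several such sources are superposed and their histories are known.

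In this paper we reprove both theorems by elementary arguments. The two proofs are independent of each other, and neither uses any result of [1].

## 1.1 Discussion of Results

Theorem 2 below is Theorem 3 of [1]. Its proof rests on one change of variable. A queue is at most $q$ at a given time exactly when two conditions hold: its initial content plus the total net input is at most $q$, and the average net input over each trailing window of length $s$ is at most $q/s$. In the variable
$$t=\theta/s-\tau ,$$
these averages form a Brownian motion, the bound $q/s$ is a straight line, and the time interval is a half-line. A Brownian motion stays below a line forever with a probability that is one minus an exponential. Averaging that probability over the starting point gives the two terms of the formula.

The argument needs no reflection principle, no Brownian bridge, and no joint density of a process and its minimum. It treats all signs of $\tau$ at once. Beyond basic properties of Gaussian variables and Brownian motion, its only tool is optional stopping for a bounded martingale.

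Theorem 1 below is Theorem 1 of [1] for continuous zero-mean Gaussian processes started at zero, with no differentiability required of the covariance. The proof compares two covariances of increments on a grid. Our statement allows $\theta=0$, which occurs exactly when the paths are straight lines. That degenerate case has to be excluded for the strict inequality $\theta>0$ in [1] to hold.

## 1.2 Related Work

The proof of the queueing formula in [1] changes time forward to obtain a Brownian motion on a bounded interval. It then inserts the joint density of that motion and its minimum from Harrison [4], with a drift that depends on the level of the minimum. From this it derives a second joint density, which is integrated over two regions. The final integrations are left to the reader.

The closest earlier argument is in Fendick [2, (3.12)–(3.15)]. There the formula is obtained, for a unit horizon, by averaging the law of the queue given the total net input. That conditional law is imported from Corollary 7 of [1], which rests on a repetition of the calculation just described. One could instead take it from the classical law of the maximum of a Brownian bridge, as is done in simulating reflected Brownian motion; see Asmussen, Glynn and Pitman [5]. Our integral (5.6) is the average in [2] after a linear substitution. The simplification is that a single covariance computation identifies its integrand as a ruin probability, so the reduction to a bridge and the analysis of the bridge both drop out.

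The ingredients are classical. Proposition 2 combines time reversal with Brownian time inversion. Converting a boundary problem on a bounded interval into the crossing of a line on a half-line is the method of Doob [6]. Lemma 1 is the standard ruin probability, and Lemma 2 is the representation of a queue due to Reich [7]. Proposition 1 is a version of Proposition 2 of [1]. We include the short proofs of all of these.

The characterization in [1] uses Hida's representation of Gaussian Markov processes and two differentiations. Its multivariate extension in Fendick [3] also assumes second derivatives. Raket [8] classifies a larger family of Brownian covariances on a compact interval by their endpoint distributions. Fendick and Whitt [9] obtain GMSI inputs as heavy-traffic limits for Pólya arrivals and apply the transient law to them. We have not seen the full text of [9], so our comparison of proofs is with [1]–[3].

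# 2 The Covariance of a GMSI Process

Let $\{X(t):0\le t<\Delta\}$, where $0<\Delta\le\infty$, be a real, continuous, zero-mean Gaussian process with $X(0)=0$, and put $r(s,t)=E[X(s)X(t)]$. We are interested in covariances of the form
$$r(s,t)=s(\theta-\tau t),\qquad 0\le s\le t<\Delta. \tag{2.1}$$
For an interval $I=(a,b]$, write $X(I)=X(b)-X(a)$ and $|I|=b-a$. Since (2.1) says that $r(s,t)=\theta\min(s,t)-\tau st$, bilinearity turns it into
$$E[X(I)X(J)]=\theta\,|I\cap J|-\tau\,|I|\,|J|. \tag{2.2}$$

**Theorem 1:** *The process $X$ is Markov and has stationary increments if and only if (2.1) holds for some $\theta\ge0$ and $\tau\le\theta/\Delta$, where $\theta/\infty=0$. Moreover, $\theta>0$ unless $X(t)=t\xi$ for a single Gaussian variable $\xi$.*

Proof of Theorem 1:

Suppose that $X$ is Markov with stationary increments. Fix $\delta$ with $0<2\delta<\Delta$, and let $\xi_j=X(j\delta)-X((j-1)\delta)$ for $j\delta<\Delta$. By stationarity, $E[\xi_j\xi_k]=\gamma(|j-k|)$ for some function $\gamma$. Since $X$ is Gaussian and Markov,
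$$E[\xi_{n+1}\mid\xi_1,\dots,\xi_n]=a_n(\xi_1+\dots+\xi_n)$$
for a constant $a_n$. Multiply first by $\xi_1$ and then by $\xi_n$, and take expectations. The right side is the same in both cases, so
$$\gamma(n)=a_n\big(\gamma(0)+\dots+\gamma(n-1)\big)=\gamma(1).$$
Hence $r(m\delta,n\delta)=m\gamma(0)+m(n-1)\gamma(1)$ for $m\le n$. This is (2.1) on the grid, with $\theta=(\gamma(0)-\gamma(1))/\delta$ and $\tau=-\gamma(1)/\delta^2$.

The same argument applies to each grid of mesh $2^{-k}\delta$. It yields the same $\theta$ and $\tau$, because these are determined by $r(\delta,\delta)$ and $r(\delta,2\delta)$. A continuous Gaussian process has a continuous covariance, so (2.1) holds everywhere. The bounds on $\theta$ and $\tau$ follow from $r(t,t)\ge0$.

Conversely, assume (2.1). The increments are stationary because (2.2) is invariant under translation. If $\theta>0$, then $\theta-\tau u>0$ for all $u<\Delta$. For $t\ge u$, the variable
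$$X(t)-\frac{\theta-\tau t}{\theta-\tau u}\,X(u)$$
is uncorrelated with every $X(s)$, $s\le u$. It is therefore independent of the past at $u$, and $X$ is Markov. If $\theta=0$, then $X(t)/t-X(s)/s$ has variance zero for $s,t>0$. Thus $X(t)=t\xi$, which is also Markov. ■

We call $X$ a *$(\theta,\tau)$ GMSI process on $[0,\Delta)$* if (2.1) holds with $\theta>0$. For such a process, $\theta-\tau t>0$ for every $t\in[0,\Delta)$.

# 3 An Example

Let $B$ be a standard Brownian motion, and let $\xi$ be an independent zero-mean Gaussian variable with variance $-\tau\ge0$. Then $X(t)=\sqrt\theta B(t)+t\xi$ is a $(\theta,\tau)$ GMSI process. Its average rate over the last $s$ units of time before $h$ is
$$\frac{X(h)-X(h-s)}{s}=\xi+\sqrt\theta\,\frac{B(h)-B(h-s)}{s}.$$
By time reversal and time inversion, the last term is a Brownian motion evaluated at time $\theta/s$. Adding $\xi$ amounts to running that motion for a further time $-\tau$. This suggests the clock $\theta/s-\tau$. The next section shows that the same clock works for $\tau>0$, when no such $\xi$ exists.

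# 4 Conditioning and Averaging of GMSI Processes

Let $X^{(1)},\dots,X^{(K)}$ be independent, where $X^{(i)}$ is a $(\theta_i,\tau_i)$ GMSI process on $[0,\Delta)$. For constants $\rho$ and $k_1,\dots,k_K$, with the $k_i$ not all zero, define the net input
$$Z(t)=\rho t+\sum_{i=1}^K k_iX^{(i)}(t). \tag{4.1}$$
Let the initial content $Q(0)\ge0$ be constant or, more generally, independent of the sources. Fix $u\in[0,\Delta)$, and let $\mathcal F_u$ be the history generated by $Q(0)$ and all $X^{(i)}(t)$ with $t\le u$. Put $\beta_i=\tau_i/(\theta_i-\tau_iu)$ and
$$\theta=\sum_{i=1}^K k_i^2\theta_i,\qquad \tau_u=\sum_{i=1}^K k_i^2\theta_i\beta_i,\qquad \rho_u=\rho-\sum_{i=1}^K k_i\beta_iX^{(i)}(u). \tag{4.2}$$

**Proposition 1:** *There is a $(\theta,\tau_u)$ GMSI process $Y$ on $[0,\Delta-u)$, independent of $\mathcal F_u$, such that*
$$Z(u+t)-Z(u)=\rho_ut+Y(t). \tag{4.3}$$

Proof of Proposition 1:

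Let $Y^{(i)}(t)=X^{(i)}(u+t)-X^{(i)}(u)+\beta_itX^{(i)}(u)$. For $a\le u$, (2.2) gives
$$E[Y^{(i)}(t)X^{(i)}(a)]=-\tau_ita+\beta_ita(\theta_i-\tau_iu)=0.$$
Using this with $a=u$, we find for $s\le t$ that
$$E[Y^{(i)}(s)Y^{(i)}(t)]=\theta_is-\tau_ist-\beta_i\tau_iust=s(\theta_i-\theta_i\beta_it).$$
Take $Y=\sum_ik_iY^{(i)}$. It has the required covariance. It is jointly Gaussian and uncorrelated with the past of the sources, so it is independent of $\mathcal F_u$. ■

The next proposition is the key step.

**Proposition 2:** *Let $Y$ be a $(\theta,\tau)$ GMSI process, let $h>0$ lie in its time domain, and put $T=\theta/h-\tau>0$. Define $W$ on $[T,\infty)$ by*
$$W(t)=\frac{Y(h)-Y(h-s)}{s},\qquad t=\frac{\theta}{s}-\tau,\quad 0<s\le h. \tag{4.4}$$
*Then $W$ is distributed as the restriction of a standard Brownian motion to $[T,\infty)$.*

Proof of Proposition 2:

The process $W$ is continuous, zero-mean and Gaussian. If $t\le t'$, then $s'\le s$, and the window $(h-s',h]$ lies inside $(h-s,h]$. By (2.2),
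$$E[W(t)W(t')]=\frac{\theta s'-\tau ss'}{ss'}=\frac\theta s-\tau=t.\qquad ■$$

# 5 The Transient Distribution of the Queue

The queue with net input (4.1) is
$$Q(t)=Q(0)+Z(t)+L(t)\ge0, \tag{5.1}$$
where $L$ is continuous and non-decreasing, $L(0)=0$, and $L$ increases only when $Q=0$. We need two standard facts.

**Lemma 1:** *If $B$ is a standard Brownian motion, $\mu>0$ and $x\le0$, then*
$$P\big(x-\mu t+B(t)\le0\text{ for all }t\ge0\big)=1-e^{2\mu x}.$$

Proof of Lemma 1:

The continuous martingale $M(t)=e^{2\mu(x-\mu t+B(t))}$ starts at $e^{2\mu x}\le1$ and tends to zero. When stopped on reaching a level $b>1$, it is bounded, so $b\,P(\sup M\ge b)=e^{2\mu x}$. Letting $b\downarrow1$ gives $P(\sup M>1)=e^{2\mu x}$. ■

Fix $h\in(0,\Delta-u)$. For $0\le s\le h$, let $D(s)=Z(u+h)-Z(u+h-s)$ be the net input over the trailing window of length $s$.

**Lemma 2:** *On every sample path,*
$$Q(u+h)=\max\Big\{Q(u)+D(h),\ \sup_{0\le s\le h}D(s)\Big\}. \tag{5.2}$$

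Proof of Lemma 2:

Since $L$ is non-decreasing and $Q\ge0$, we have $Q(u+h)\ge Q(u+h-s)+D(s)\ge D(s)$ for each $s$. Hence the left side of (5.2) is at least the right side. If $Q$ has no zero in $[u,u+h]$, then $L$ is constant there, and $Q(u+h)=Q(u)+D(h)$. Otherwise, let $u+h-s$ be the last zero. Then $L$ is constant on $[u+h-s,u+h]$, and $Q(u+h)=D(s)$. ■

Let $\Phi$ denote the standard normal distribution function.

**Theorem 2:** *Let $Q$ be given by (4.1) and (5.1), and let $0\le u<u+h<\Delta$. Write $v=Q(u)$ and $\sigma^2=h(\theta-\tau_uh)$, with the parameters defined in (4.2). Then, for every $q\ge0$,*
$$P\big(Q(u+h)\le q\mid\mathcal F_u\big)=\Phi\!\left(\frac{q-v-\rho_uh}{\sigma}\right)-e^{2q(\theta\rho_u-\tau_uq)/\theta^2}\,\Phi\!\left(\frac{-q-v-\rho_uh+2\tau_uqh/\theta}{\sigma}\right). \tag{5.3}$$
*The same formula gives the conditional distribution given only $Q(u)$ and $X^{(1)}(u),\dots,X^{(K)}(u)$.*

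Proof of Theorem 2:

By (4.3) and (5.2), $Q(u+h)$ is a function of $v$, $\rho_u$ and $Y$. The first two are $\mathcal F_u$-measurable and $Y$ is independent of $\mathcal F_u$, so we may treat $v$ and $\rho_u$ as constants. By right-continuity in $q$, we may assume that $q>0$.

Apply Proposition 2 to $Y$, with $t=\theta/s-\tau_u$ and $T=\theta/h-\tau_u$. Put $\mu=q/\theta$ and $c=\rho_u-\mu\tau_u$. Since $D(s)/s=\rho_u+W(t)$ and $q/s=\mu(t+\tau_u)$,
$$S(t)\equiv\frac{D(s)-q}{s}=c-\mu t+W(t),\qquad t\ge T. \tag{5.4}$$
Thus $S$ is a Brownian motion with drift $-\mu$, and (5.2) says that
$$\{Q(u+h)\le q\}=\{S(T)\le-v/h\}\cap\{S(t)\le0\text{ for all }t\ge T\}. \tag{5.5}$$

Let $p_\pm$ denote the normal densities with means $c\pm\mu T$ and variance $T$. The variable $S(T)$ has density $p_-$ and is independent of the later increments of $S$. The identity $(y+\mu T)^2-(y-\mu T)^2=4\mu Ty$, with $y=x-c$, gives $e^{2\mu x}p_-(x)=e^{2\mu c}p_+(x)$. By Lemma 1, the event (5.5) therefore has probability
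$$\int_{-\infty}^{-v/h}(1-e^{2\mu x})\,p_-(x)\,dx=\Phi\!\left(\frac{-v/h-c+\mu T}{\sqrt T}\right)-e^{2\mu c}\,\Phi\!\left(\frac{-v/h-c-\mu T}{\sqrt T}\right). \tag{5.6}$$
This is (5.3), because
$$h\sqrt T=\sigma,\qquad h(c-\mu T)=\rho_uh-q,\qquad h(c+\mu T)=\rho_uh+q-\frac{2\tau_uqh}{\theta},\qquad 2\mu c=\frac{2q(\theta\rho_u-\tau_uq)}{\theta^2}.$$

The right side of (5.3) depends on the history only through $Q(u)$ and the $X^{(i)}(u)$, which proves the last assertion. ■

Substituting $\Phi(y)=\tfrac12\big(1+\operatorname{erf}(y/\sqrt2)\big)$ turns (5.3) into equation (5.3) of [1], where $\rho_u$ is written $\rho_{u;\vec x}$. Sources with $\tau_i=0$ are allowed here, so the transient law of reflected Brownian motion is included without a passage to the limit.

The same proof yields Theorem 4 of [1], in which a future increment of the net input is also known.

**Corollary 1:** *In the setting of Theorem 2, let $h<w<\Delta-u$. Conditional on $\mathcal F_u$ and on $Z(u+w)-Z(u)=z$, formula (5.3) holds with $\rho_u$ replaced by $z/w$ and $\tau_u$ replaced by $\theta/w$, also in $\sigma$.*

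Proof of Corollary 1:

Let $Y^\circ(t)=Y(t)-(t/w)Y(w)$ for $0\le t<w$. By (2.1), $Y^\circ$ is uncorrelated with $Y(w)$ and has covariance $s(\theta-\theta t/w)$ for $s\le t$. It is therefore a $(\theta,\theta/w)$ GMSI process, independent of the $\sigma$-field generated by $\mathcal F_u$ and $Z(u+w)-Z(u)$. By (4.3),
$$Z(u+t)-Z(u)=\frac tw\big(Z(u+w)-Z(u)\big)+Y^\circ(t).$$
The proof of Theorem 2 applies with this decomposition in place of (4.3). ■

## References

[1] K. Fendick, Gaussian fluid queue with autocorrelated input, arXiv:1104.4741 (2011).

[2] K. Fendick, Queues with censored demand and autoregressive net input, arXiv:1104.4777 (2011).

[3] K. Fendick, Covariance kernels of Gaussian Markov processes, arXiv:1501.02229 (2015).

[4] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*, Wiley, 1985.

[5] S. Asmussen, P. W. Glynn and J. Pitman, Discretization error in simulation of one-dimensional reflecting Brownian motion, *Ann. Appl. Probab.* 5 (1995), 875–896.

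[6] J. L. Doob, Heuristic approach to the Kolmogorov–Smirnov theorems, *Ann. Math. Statist.* 20 (1949), 393–403.

[7] E. Reich, On the integrodifferential equation of Takács. I, *Ann. Math. Statist.* 29 (1958), 563–570.

[8] L. L. Raket, Brownian covariances on an interval: a complete endpoint classification, arXiv:2610.36762 (2026).

[9] K. Fendick and W. Whitt, Queues with path-dependent arrival processes, *J. Appl. Probab.* 58 (2021), 484–504.
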